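\documentclass[prl,twocolumn]{revtex4}
\usepackage{amsmath,amsfonts,amssymb,bbm}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Locally Gapped Injective and $G$-Injective PEPS in Two Dimensions\\
Lie in the Phase of Their Fixed Point}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We prove that a two-dimensional injective PEPS with tensors of bounded
condition number is in the trivial phase whenever its parent Hamiltonian is
locally gapped, that is, uniformly gapped on all open patches that are
rectangular up to their outermost sites. Under the same hypotheses, a
$G$-injective PEPS whose bonds carry the regular representation is in the
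phase of the quantum double of $G$. No closeness to the fixed point is
assumed. The gapped path is explicit, keeps the bond dimension, and enlarges
the unit cell by a constant. It is also gapped for every bounded on-site
deformation of a two-dimensional commuting-projector model, provided the
deformed local ground states are exponentially indistinguishable. This covers
the honeycomb AKLT state. A test on patches of constant size certifies the
path, so local data can herald both the fidelity with a given locally gapped
PEPS and the phase of that PEPS.
\end{abstract}

\maketitle

A gapped parent Hamiltonian turns local measurements into knowledge about a
whole many-body state. Flammia, Gross, Bartlett and Somma used this to give a
tomography scheme for matrix product states (MPS) that \emph{heralds} its
success: a computation on a few neighboring sites bounds the gap, and the
measured energy then bounds the fidelity \cite{FGBS}. They suggested that the
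certificate should carry over to projected entangled pair states (PEPS) in
two dimensions. This raises the question of which states such a certificate
can describe. What can a PEPS be, if all its patches are gapped?

For chains the answer is known. An injective MPS can be deformed into a
product of Bell pairs without closing the gap, and the classification of
one-dimensional phases rests on this fact \cite{FNW,CGW,SPC}. One writes each
tensor as an isometry times a positive matrix $A_v$, and moves all the $A_v$
to the identity. The end point is called the isometric form, or \emph{fixed
point}, of the state.

In two dimensions the same deformation can run into a phase transition
\cite{VWPC}. For this reason, the reduction of PEPS to their fixed points has
been proved only for tensors that are nearly isometric to begin with
\cite{SPC,Buerschaper}; Ref.~\cite{SPC} asks for a ratio of singular values
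above about $0.967$. Algorithms for preparing or contracting PEPS likewise
either assume a gap along the entire deformation \cite{GMC}, or stay close to
the isometric point \cite{HWM,BSCT}.

Here we remove the smallness condition. We assume a local gap for the given
state only, and deduce a gap along a path to its fixed point. The path has
two stages: \emph{1.} Deform only the tensors on a sparse grid of lines.
\emph{2.} Deform the tensors inside the cells of the grid. The second stage
is harmless, because the cells have been decoupled. The first stage is a
strong perturbation of an extensive set of sites, and the work lies in
showing that it cannot close the gap.

We first fix the setting. Let $\Lambda\subset\mathbb Z^2$ be a rectangle of
$n$ finite-dimensional sites. A \emph{fixed point} is a family of commuting
projectors $\Pi_e$ with a nonzero common range. The labels $e$ are distinct
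sets of sites, each contained in a $2\times2$ block, and $\Pi_e$ acts on $e$.
A \emph{deformation} is a family of on-site operators with
\begin{equation}\label{eq:kappa}
  \id\le A_v\le\kappa\id ,
\end{equation}
where $\kappa$ is an arbitrary constant. Write
$A_S=\bigotimes_{v\in S}A_v$, and let $h_e$ be the orthogonal projector with
kernel $A_e\ran\Pi_e$. For $R\subset\Lambda$, the parent Hamiltonian and its
ground space are
\begin{equation*}
  H_R=\sum_{e\subset R}h_e,\qquad
  \K_R=A_\Lambda\bigcap_{e\subset R}\ran\Pi_e .
\end{equation*}
The orthogonal projector $P_R$ onto $\K_R$ acts only on $R$. Let $\gap(R)$ be
the largest $\Delta\le1$ with $H_R\ge\Delta(\id-P_R)$. We do not assume
translation invariance.

A \emph{box} is a rectangle in $\Lambda$ from which any number of sites in
the outermost rows and columns have been deleted. Its sides are those of the
smallest rectangle containing it. The model is \emph{locally gapped}, with
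constant $\Delta$, if $\gap(R)\ge\Delta$ for every box, including $\Lambda$.

Our main examples are the $G$-injective PEPS \cite{SCP}, for a finite group
$G$. Each half of a nearest-neighbor edge carries
$\mathbb C[G]\otimes\mathbb C^D$; call its group label $g_{v,e}$. The space
of site $v$ consists of the states of its half-edges that are invariant under
simultaneous left multiplication. We omit this constraint at the lower right
corner of $\Lambda$, where it is redundant. For an edge $e=\{u,v\}$, the
projector $\Pi_e$ imposes a maximally entangled state on
$\mathbb C^D\otimes\mathbb C^D$, and invariance under simultaneous right
multiplication of $g_{u,e}$ and $g_{v,e}$. For a plaquette, $\Pi_e$ requires
that the link variables $g_{u,e}g_{v,e}^{-1}$ multiply to one around it.

These projectors commute. Their common range is spanned by one vector
$\ket{\Psi_0}$, because the flat link configurations form a single orbit of
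the left multiplications. This vector is the $G$-isometric PEPS, which
realizes the quantum double of $G$ \cite{SCP}. By the polar decomposition,
any $G$-injective PEPS with these bonds equals
$\ket\Psi\propto A_\Lambda\ket{\Psi_0}$ up to on-site isometries, and
$\kappa$ bounds the condition numbers of its tensors. For trivial $G$ we
obtain all injective PEPS on $\Lambda$, and $\ket{\Psi_0}$ is a product of
Bell pairs.

Given a spacing $L_0$, the \emph{grid} is the set of sites with at least one
coordinate divisible by $L_0$. For $0\le t\le2$ define
\begin{equation}\label{eq:path}
  A_v(t)=\begin{cases}
    A_v^{\max\{1-t,\,0\}} & v\text{ on the grid},\\
    A_v^{\min\{2-t,\,1\}} & \text{otherwise.}
  \end{cases}
\end{equation}
This starts at the given model and ends at its fixed point. The terms are
piecewise smooth, with $\|dh_e/dt\|\le4\log\kappa$.

\medskip\noindent\textbf{Theorem 1.} \emph{Suppose a $G$-injective PEPS as
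above satisfies (\ref{eq:kappa}) and is locally gapped with constant
$\Delta$. There are $L_0$ and $\Delta'>0$, depending only on $\kappa$ and
$\Delta$, such that every model on the path (\ref{eq:path}) is locally gapped
with constant $\Delta'$.}\medskip

By the spectral flow \cite{BMNS}, $\ket\Psi$ is then obtained from
$\ket{\Psi_0}$ by a quasi-local Hamiltonian evolution, for a time independent
of $n$. In particular, a locally gapped injective PEPS with bounded $\kappa$
is in the trivial phase.

For a general fixed point we replace the local gap by a different hypothesis.
Take a norm on $\mathbb R^2$ that is invariant under reflection of either
coordinate, and let $B(o,r)$ be the set of points of $\mathbb Z^2$ within
distance $r$ of $o\in\mathbb R^2$. The model has \emph{local topological
quantum order} (LTQO) \cite{MZ,CMPS}, with constants $p,\xi$, if
\begin{equation}\label{eq:ltqo}
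  \big|\bra\phi O\ket\phi-\bra{\phi'}O\ket{\phi'}\big|
  \le(2+r)^pe^{-\ell/\xi}\|O\|
\end{equation}
whenever $r,\ell\ge0$, $B(o,r+\ell)\subset\Lambda$, $O$ is Hermitian and
supported on $B(o,r)$, and $\phi,\phi'$ are unit vectors in
$\K_{B(o,r+\ell)}$.

\medskip\noindent\textbf{Theorem 2.} \emph{The conclusion of Theorem 1 holds
for every deformation of a fixed point that satisfies (\ref{eq:kappa}) and
(\ref{eq:ltqo}). The constants $L_0,\Delta'$ depend only on $\kappa,p,\xi$
and the norm.}\medskip

The reason that strong changes along a line are tolerable is as follows.
Setting $A_v=\id$ on a segment of $N$ sites could reweight the ground states
of a patch by a factor $\kappa^{2N}$. But the middle of the segment is far
from the boundary of the patch, and so treats all of them alike. Only the two
ends matter, and they pose the same problem on a smaller scale. We show that
the actual factor grows more slowly than any power of $\log N$.

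We begin with a finite-size test for the gap. We then prove Theorem 2, and
deduce Theorem 1 from it.

\paragraph{Gaps from patches.}
Consider any family of terms. Let $\Pi$ be the product of their $\Pi_e$, and
let $V$ contain all their sites at which $A_v\neq\id$. The operator
$Q=A_V\Pi A_V^{-1}$ maps into their common kernel, has norm at most
$\kappa^{|V|}$, and obeys
\begin{equation}\label{eq:crude}
  \|\phi-Q\phi\|^2\le\kappa^{2|V|}\sum_e\|h_e\phi\|^2 .
\end{equation}
Indeed, $\id-\Pi\le\sum_e(\id-\Pi_e)$, and $A_V^{-1}$ is a contraction taking
$\ker h_e$ to $\ran\Pi_e$. Hence $\gap(R)\ge\kappa^{-2|R|}$.

Apply this to the terms that appear when one site $v$ is added to $R$. Then
$|V|\le9$, and $Q$ maps $\K_R$ into $\K_{R\cup v}$. From
$\|\phi-QP_R\phi\|\le\|\phi-Q\phi\|+\kappa^9\|\phi-P_R\phi\|$ we get
\begin{equation}\label{eq:onesite}
  \gap(R\cup v)\ge\gap(R)/(2\kappa^{18}).
\end{equation}

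\emph{Clustering.} There is a universal $c_0>0$ such that, for sets $X,Y$ at
distance $w\ge1$ in the maximum norm,
\begin{equation}\label{eq:dl}
  \|P_{R\setminus X}P_{R\setminus Y}-P_R\|\le2e^{-c_0w\gap(R)} .
\end{equation}
We recall the standard argument \cite{AALV,GH}. Sort the terms in $R$ into a
universal number $q$ of layers, each with disjoint supports, and let $M$ be
the product of all $\id-h_e$, layer by layer. The detectability lemma
\cite{AAV} states that $\|M-P_R\|^2\le(1+\gap(R)/g^2)^{-1}$ if each term
commutes with all but $g$ others.

Put $k=\lfloor(w-1)/q\rfloor$. In the $i$th layer of $M^k$, counted from the
left, call a factor far if all its sites have distance at least $i$ from $X$.
The other factors of that layer lie within distance $i$ of $X$. They avoid
$Y$, and they commute with the far factors of later layers. So the far
factors can be moved left and absorbed by $P_{R\setminus X}$, and the others
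are absorbed by $P_{R\setminus Y}$. The left side of (\ref{eq:dl}) is
therefore at most $\|M^k-P_R\|\le\|M-P_R\|^k$, as required.

\emph{Angles.} Fix a box $R$. For columns $x\le y$, write $R_{\le y}$,
$R_{\ge x}$ and $R_{[x,y]}$ for the corresponding parts of $R$, which are
boxes. Define
\begin{equation*}
  \delta(x,y)=\|P_{R_{\le y}}P_{R_{\ge x}}-P_R\| .
\end{equation*}
Every term in $R$ lies in $R_{\le y}$ or in $R_{\ge x}$. Thus $\delta$ is the
cosine of the angle between their two ground spaces, after the intersection
$\K_R$ is removed.

The projectors $E_y=P_{R_{\le y}}-P_R$ decrease with $y$, and the projectors
$F_x=P_{R_{\ge x}}-P_R$ increase with $x$. So $\delta(x,y)=\|F_xE_y\|$ can
only decrease when $[x,y]$ grows. If $x\le y<x'\le y'$, then $E_y$ and
$F_{x'}$ commute, and
$F_xE_{y'}=F_xF_{x'}E_yE_{y'}=F_xE_yF_{x'}E_{y'}$. Hence
\begin{equation}\label{eq:submult}
  \delta(x,y')\le\delta(x,y)\,\delta(x',y').
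\end{equation}

Small $\delta$ lets us combine gaps \cite{FNW,KL}. Since
$\|E_y+F_x\|\le1+\delta$,
\begin{equation*}
  (1-\delta)(\id-P_R)\le(\id-P_{R_{\le y}})+(\id-P_{R_{\ge x}}).
\end{equation*}
Also $H_{R_{\le y}}+H_{R_{\ge x}}=H_R+H_{R_{[x,y]}}$. Suppose that $s$
disjoint intervals $[x,y]$ have $\delta\le\delta_0$, and that all the
resulting parts $R_{\le y},R_{\ge x}$ have gap at least $\Delta_0$. Averaging
over the intervals gives
\begin{equation}\label{eq:split}
  \gap(R)\ge\frac{1-\delta_0}{1+1/s}\,\Delta_0 .
\end{equation}
The same statements hold with rows in place of columns.

\medskip\noindent\textbf{Lemma 1.} \emph{There is $L_*(\kappa)$ with the
following property. If $L_0\ge L_*$, and every box with sides at most $L_0$
has gap at least $L_0^{-1/2}$, then every box has gap at least
$L_0^{-1/2}/4$.}\medskip

\emph{Proof.} Put $\eta(w)=1+w^{-1/8}$. We show by induction on $|R|$ that a
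box with sides $w,h$ has gap at least $\frac14L_0^{-1/2}\eta(w)\eta(h)$. This
holds if $w,h\le L_0$, so suppose that the width $w$ exceeds $L_0$. Deleting
an outermost site leaves a box. By induction and (\ref{eq:onesite}),
$\gap(R)\ge w^{-1/2}/(8\kappa^{18})$.

In the middle third of the columns, choose $\lceil w^{1/4}\rceil$ disjoint
intervals with $y-x\ge w^{3/4}/4$. For large $L_*$, Eq.~(\ref{eq:dl}) gives
$\delta(x,y)\le w^{-1/4}$ for each of them. The prefactor in (\ref{eq:split})
is then at least $1-2w^{-1/4}$. The parts have width at most $3w/4$, and
$\eta(3w/4)/\eta(w)\ge1+w^{-1/8}/60$. For large $L_*$ this gain exceeds the
loss. \hfill$\square$

\paragraph{Cutting along lines.}
We turn to Theorem 2. Fix $L_0$ and $t\in[0,1]$, and write $A_v$ for
$A_v(t)$. Call a set \emph{clean} if it lies in $\Lambda$ and avoids the
grid. We will use only (\ref{eq:kappa}), and (\ref{eq:ltqo}) for clean balls
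$B(o,r+\ell)$. In Lemmas 2 and 3, all constants and asymptotic bounds depend
only on $\kappa,p,\xi$ and the norm. In particular, they do not depend on
$L_0$ or $t$.

\emph{The cost of a cut.} To \emph{cut} a set $S$ is to replace $A_v$ by
$\id$ for $v\in S$. This applies $A_S^{-1}$ to every ground space. We measure
the resulting distortion of $\K_R$ by
\begin{equation*}
  c(S|R)=\log\frac{\max_\phi\|A_S^{-1}\phi\|^2}{\min_\phi\|A_S^{-1}\phi\|^2},
\end{equation*}
where $\phi$ ranges over unit vectors in $\K_R$. Clearly
$c(S|R)\le2|S|\log\kappa$. The cost has three further properties.

First, it is subadditive. Let $S_1,\dots,S_k$ be disjoint, and let
$R_i\subset R$ avoid $S_1,\dots,S_{i-1}$. Then
\begin{equation}\label{eq:subadd}
  c(S_1\cup\dots\cup S_k|R)\le\sum_ic(S_i|R_i).
\end{equation}
To see this, apply the $A_{S_i}^{-1}$ in order. Just before step $i$, the
vector still lies in $\K_{R_i}$.

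Second, a buffer reduces it. If $S\cup R\subset B(o,r)$ and $B(o,r+\ell)$ is
clean, then
\begin{equation}\label{eq:buffer}
  c\big(S\,|\,B(o,r+\ell)\big)\le(2+r)^pe^{-\ell/\xi}\,e^{c(S|R)} .
\end{equation}
For the proof, take $O=P_RA_S^{-2}P_R$, and let $\mu$ be its least eigenvalue
on $\K_R$, so that $\|O\|=\mu e^{c(S|R)}$. A unit vector in
$\K_{B(o,r+\ell)}\subset\K_R$ has
$\|A_S^{-1}\phi\|^2=\bra\phi O\ket\phi\ge\mu$. Now apply (\ref{eq:ltqo}) and
$\log(1+x)\le x$.

Third, it controls angles. Let $\delta'$ refer to the model in which $S$ has
been cut. Then
\begin{equation}\label{eq:compare}
  1-\delta(x,y)^2\ge e^{-c(S|R_{[x,y]})}\big(1-\delta'(x,y)^2\big).
\end{equation}
Indeed, $1-\delta^2$ is the largest $\lambda\le1$ such that
$\dist(\phi,\K_{R_{\ge x}})^2\ge\lambda\dist(\phi,\K_R)^2$ for all
$\phi\in\K_{R_{\le y}}$. All three spaces lie in $\K_{R_{[x,y]}}$, where
$A_S^{-1}$ changes ratios of squared distances by at most
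$e^{c(S|R_{[x,y]})}$.

The comparison is useful because a complete cut makes $\delta'$ vanish.
Suppose $A_v=\id$ on all of column $z$ of $R$. Then $P_{R_{\le z}}$ belongs
to the $*$-algebra generated by the $\Pi_e$ with $e\subset R_{\le z}$ and the
$A_v$ strictly left of $z$. These generators commute with their counterparts
for $P_{R_{\ge z}}$. Thus the two projectors commute, and
\begin{equation}\label{eq:fullcut}
  \delta'(x,y)=0\quad\text{if a column }z\in[x,y]\text{ has been cut.}
\end{equation}

\emph{Segments are cheap.} Scale the norm so that $\|(0,1)\|=1$, which only
changes $p$ and $\xi$, and put $a=1/\|(1,0)\|$. For a vertical segment $S$ of
$N$ sites, let $B_S$ be the ball of radius $(N-1)/2$ about its midpoint. By
reflection symmetry, $B_S$ occupies only the rows of $S$, and extends at most
$a(N-1)/2$ to either side. For a subsegment $S'\subset S$ we have
$B_{S'}\subset B_S$. Let $f(N)$ be the largest value of $c(S|B_S)$ over
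segments with at most $N$ sites and clean $B_S$, or zero if there are none.

\medskip\noindent\textbf{Lemma 2.} $f(N)=o(\log\log N)$.\medskip

\emph{Proof.} Call an integer $\ell\ge1$ admissible for $N$ if
\begin{equation*}
  \ell\ge\xi\big[f(N-2\ell)+p\log(2+N)\big].
\end{equation*}
We claim that in this case
\begin{equation}\label{eq:rec}
  f(N)\le1+2f(\ell).
\end{equation}
A segment with at most $2\ell$ sites is handled by halving it and using
(\ref{eq:subadd}). Split a longer segment $S$ into a middle $S_0$ and two
ends of $\ell$ sites. The ball $B_S$ is $B_{S_0}$ with its radius increased
by $\ell$, so (\ref{eq:buffer}) gives $c(S_0|B_S)\le1$. The ball of each end
avoids the other two pieces. Equation~(\ref{eq:subadd}), with $S_0$ first,
proves (\ref{eq:rec}).

We use the recursion three times, always for large $N$. Initially
$f(N)\le2N\log\kappa$. Choose $\theta<1/2$ with
$\theta>2\xi(1-2\theta)\log\kappa$. Then $\ell=\lceil\theta N\rceil$ is
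admissible, and iteration gives $f(N)=O(N^\alpha)$ for some $\alpha<1$. Next,
for $\alpha<\alpha'<1$, the choice $\ell=\lfloor N^{\alpha'}\rfloor$ is
admissible. The iteration now ends after $O(\log\log N)$ steps, so
$f(N)=O((\log N)^\beta)$ for some $\beta>0$. Finally,
$\ell=\lfloor(\log N)^{\beta+2}\rfloor$ is admissible. Applying
(\ref{eq:rec}) twice with this rule, and then the previous bound, gives
$f(N)=O((\log\log\log N)^\beta)$. \hfill$\square$\medskip

We also need cuts in narrow regions. For $s\ge1$, let $T_s(S)$ consist of the
sites in the rows of $S$ that are within $s$ columns of it. If $T_s(S)$ is
clean, then
\begin{equation}\label{eq:thin}
  c\big(S|T_s(S)\big)\le(1+a|S|/s)\,f(|S|).
\end{equation}
This follows from (\ref{eq:subadd}) on dividing $S$ into pieces of at most
$\lceil s/a\rceil$ sites, whose balls fit inside $T_s(S)$.

\emph{Many cuts at once.} A single cut keeps $\delta$ away from one, but does
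not make it small. To achieve that we cut many parallel columns, leaving out
short stretches near their ends. The partial cuts together cost almost
nothing, and the remaining stretches can be treated one column at a time.

\medskip\noindent\textbf{Lemma 3.} \emph{There is $L_1$ such that the
following holds for $L\ge L_1$. Let $R$ be a box with sides at most $L$ that
meets at most one grid row. Suppose $y-x\ge L/400$, and that $[x,y]$ lies
strictly between the first and last columns of $R$ and contains no grid
column. Then $\delta(x,y)\le1/400$.}\medskip

\emph{Proof.} Call the top row, the bottom row and the grid row exceptional.
In every other row of $R$, all sites in the columns $[x,y]$ are present and
clean. Divide these rows into $O(1)$ intervals $I$, each with at most
$L/(800a)$ rows. Put $z=\lfloor(x+y)/2\rfloor$. Let $B_I$ be the ball of the
segment $\{z\}\times I$, and $r_I$ its radius. These balls are disjoint,
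clean, and contained in $R_{[x,y]}$.

For $1\le j\le m=\lfloor\frac14\log_4L\rfloor$ define
\begin{equation*}
  s_j=4^j\lceil L^{2/3}\rceil,\qquad J_j=[z+s_j,\,z+3s_j].
\end{equation*}
The intervals $J_j$ are disjoint, and they lie in $[x,y]$ because
$s_m=o(L)$. Let $b=\lceil3/a\rceil+1$. Let $S_{I,j}$ be the segment
$\{z+2s_j\}\times I$ with $bs_j$ sites removed at each end; it may be empty.
Put $S_I=\bigcup_jS_{I,j}$ and $T_I=\bigcup_jT_{s_j}(S_{I,j})$. By
(\ref{eq:subadd}) and (\ref{eq:thin}),
\begin{equation*}
  c(S_I|T_I)\le m(1+aL^{1/3})f(L)=o(L^{1/2}).
\end{equation*}
The distance of a site in $T_{s_j}(S_{I,j})$ from the center of $B_I$ is at
most $3s_j/a+r_I-bs_j\le r_I-L^{2/3}$. Thus (\ref{eq:buffer}) applies with
$\ell=L^{2/3}$, and gives $c(S_I|B_I)=o(1)$. For $S=\bigcup_IS_I$,
subadditivity yields
\begin{equation}\label{eq:free}
  c(S|R_{[x,y]})=o(1).
\end{equation}

Now cut $S$, and let $\delta'$ refer to the resulting model. What remains of
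column $z+2s_j$ consists of at most three sites in exceptional rows, and
$O(1)$ segments with at most $2bs_j$ sites each. For each such segment, the
region $T_{s_j}$ is clean, lies in $R_{J_j}$, and contains no site of $S$.
Its operators $A_v$ are unchanged, so (\ref{eq:thin}) still bounds the cost
of that segment by $(1+2ab)f(L)$. By (\ref{eq:subadd}) and Lemma 2,
completing the cut of this column costs $o(\log\log L)$ relative to
$R_{J_j}$.

Equations (\ref{eq:compare}) and (\ref{eq:fullcut}), applied in the model
with $S$ cut, now give $1-\delta'(J_j)^2\ge(\log L)^{-1/2}$ for every $j$ and
large $L$. By (\ref{eq:submult}),
\begin{equation*}
  \delta'(x,y)^2\le\exp\big(-m/\sqrt{\log L}\big)=o(1).
\end{equation*}
Finally, (\ref{eq:compare}) and (\ref{eq:free}) show that
$\delta(x,y)=o(1)$. \hfill$\square$\medskip

\emph{Proof of Theorem 2.} Choose $L_1\ge10^4$ so that Lemma 3 also holds
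with rows and columns exchanged, and put $c_1=\kappa^{-2L_1^2}$. We claim
that, for $t\in[0,1]$, a box with sides $w,h\le L_0$ satisfies
\begin{equation}\label{eq:small}
  \gap(R)\ge c_1(wh)^{-1/8}.
\end{equation}
For $w,h\le L_1$ this follows from (\ref{eq:crude}). Otherwise we use
induction, and may assume that $L=w\ge h$. The box meets at most one grid row
and one grid column. The middle third of its columns contains $101$ disjoint
intervals with $y-x\ge L/400$, and Lemma 3 applies to at least $100$ of them.
Each part has width at most $3w/4$. Since
\begin{equation*}
  \frac{1-1/400}{1+1/100}\,\Big(\frac43\Big)^{1/8}>1,
\end{equation*}
Eq.~(\ref{eq:split}) proves the claim.

The constant $c_1$ does not depend on $L_0$. We can therefore choose
$L_0\ge L_*$ with $c_1L_0^{-1/4}\ge2L_0^{-1/2}$. By (\ref{eq:small}) and
Lemma 1, every box has gap at least $L_0^{-1/2}/4$ throughout the first
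stage.

In the second stage, $A_v=\id$ on the grid. The rest of $\Lambda$ falls into
cells of fewer than $L_0^2$ sites, and each term meets at most one cell. The
projector $h_e$ lies in the algebra generated by $\Pi_e$ and the $A_v$ of
that cell. Hence terms belonging to different cells commute, and terms
contained in the grid commute with all others. So $H_R$ is a sum of commuting
positive operators, each with no nonzero eigenvalue below $\kappa^{-2L_0^2}$,
by (\ref{eq:crude}). The theorem holds with
$\Delta'=\min\{L_0^{-1/2}/4,\ \kappa^{-2L_0^2}\}$. \hfill$\square$

\paragraph{Growing a ground state.}
To prove Theorem 1, it remains to show that a locally gapped $G$-injective
PEPS satisfies (\ref{eq:ltqo}) in the maximum norm, with $p,\xi$ depending
only on $\kappa,\Delta$. We will extend a ground state of a patch to all of
$\Lambda$, one site at a time, while hardly changing an expectation value
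near its center.

Let $O$ be supported on $X=B(o,r)$. We may assume that $X$ is nonempty and
$\ell\ge3$, since smaller $\ell$ is covered by increasing $p$. The rectangle
$R_0=B(o,r+\ell-1)$ does not touch the sides of $\Lambda$. Enlarge it until
it reaches the top of $\Lambda$, then the left side, then the bottom, and
then the right side. Fill each new row from left to right, and each new
column from top to bottom. Every intermediate region is a box. When a site
$v$ is added to $R$, the new terms are either one edge, or two edges and a
plaquette. Unless $v$ is the lower right corner, it has a further edge that
leads out of $R\cup v$.

Let $\Pi$ be the product of the new projectors. We claim that its partial
trace over $v$ is a positive scalar,
\begin{equation}\label{eq:trace}
  \Tr_v\Pi=\nu\id .
\end{equation}
Use left multiplication at $v$ to fix the label on the further edge to the
identity. The other labels at $v$ are then independent, as they are from the
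outset at the lower right corner. Each edge projector contains an average of
right multiplications. Every nontrivial one moves all label configurations at
$v$, and the plaquette projector is diagonal in the labels, so only the
identity survives the trace. Whatever the labels elsewhere, the plaquette
condition holds for exactly a fraction $1/|G|$ of the labels at $v$. The
maximally entangled states on $\mathbb C^D\otimes\mathbb C^D$ also have
scalar partial traces. This proves (\ref{eq:trace}).

Let $V$ be the set of at most four sites in the new terms. For an orthonormal
basis of site $v$, define
\begin{equation*}
  Y_{ij}=\nu^{-1/2}A_V\,\Pi\,\ket i\bra j_v\,A_V^{-1},\qquad
  Z=\sum_{ij}Y_{ij}^\dagger Y_{ij}.
\end{equation*}
Both $\Pi$ and $\ket i\bra j_v$ commute with the old projectors, so $Y_{ij}$
maps $\K_R$ into $\K_{R\cup v}$. By (\ref{eq:trace}),
$\kappa^{-8}\id\le Z\le\kappa^8\id$.

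Let $m(R)$ be the largest expectation value of $O$ in $\K_R$, attained at a
unit vector $\phi$. Then $P_RO\phi=m(R)\phi$. The $Y_{ij}$ commute with $O$,
so testing with the vectors $Y_{ij}\phi$ gives
$m(R\cup v)\ge\bra\phi ZO\ket\phi/\bra\phi Z\ket\phi$. Moreover,
$O\phi\in\K_{R\setminus X}$ and $Z\phi\in\K_{R\setminus V}$. Writing
$d=\dist(v,X)$, we obtain from (\ref{eq:dl})
\begin{equation*}
  \big|\bra\phi Z(\id-P_R)O\ket\phi\big|
  \le2\kappa^8e^{-c_0\Delta(d-1)}\|O\| .
\end{equation*}
It follows that
\begin{equation*}
  m(R\cup v)\ge m(R)-2\kappa^{16}e^{-c_0\Delta(d-1)}\|O\| .
\end{equation*}

Every added site has $d>\ell-1$, and the number of sites at distance $d$ is
at most a constant times $r+d$. At the end, $m(\Lambda)=\bra\Psi O\ket\Psi$,
because the ground state on $\Lambda$ is unique. Summing the losses gives
\begin{equation*}
  m(R_0)-\bra\Psi O\ket\Psi\le C(1+r)e^{-c_0\Delta\ell/2}\|O\|,
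\end{equation*}
with $C=C(\kappa,\Delta)$. The same bound holds for $-O$, and
$\K_{B(o,r+\ell)}\subset\K_{R_0}$. This proves (\ref{eq:ltqo}), and with it
Theorem 1. \hfill$\square$

\paragraph{Heralding the phase.}
Suppose we are given a candidate $G$-injective PEPS $\ket\Psi$ as above,
together with estimates $\sigma_e$ of the marginals of a laboratory state
$\rho$, with trace-norm errors at most $\epsilon_e$. We need not know in
advance whether the candidate is locally gapped. For $L_0=L_*,L_*+1,\dots$,
test whether all boxes with sides at most $L_0$ have gap at least
$2L_0^{-1/2}$, on a finite mesh of $t\in[0,1]$. The kernel of $H_R(t)$ has
constant dimension and $H_R(t)$ is Lipschitz. A mesh depending only on $L_0$
and $\kappa$ therefore guarantees the hypothesis of Lemma 1 for all such $t$.

If the test succeeds, the whole path is gapped, since the second stage needs
no hypothesis. Extend each $h_e$ by the identity on physical states outside
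the range of the tensors. The energy witness of Ref.~\cite{FGBS} then gives
\begin{equation*}
  \bra\Psi\rho\ket\Psi\ge
  1-4\sqrt{L_0}\sum_e\big(\Tr[h_e\sigma_e]+\epsilon_e\big).
\end{equation*}
This bounds the fidelity of an arbitrary $\rho$ with a state that is
certified to be in the phase of $\ket{\Psi_0}$. Conversely, for a locally
gapped candidate, (\ref{eq:small}) shows that the test succeeds at some $L_0$
bounded in terms of $\kappa$ and $\Delta$. With these constants and the local
dimensions fixed, the test consists of $O(n)$ diagonalizations of constant
size. The constants from our proof are far too large for practical use.

\paragraph{Generalizations and Outlook.}
Theorem 2 applies to any commuting fixed point. It includes the MPO-injective
PEPS, in the form used in Ref.~\cite{KLP}, when they satisfy (\ref{eq:kappa})
and (\ref{eq:ltqo}). The path also preserves every on-site symmetry that
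commutes with the individual $A_v$ and $\Pi_e$.

The spin-$3/2$ AKLT state on the honeycomb lattice is a concrete case. Cover
the lattice by vertex-disjoint hexagons whose centers form a triangular
lattice. Group them in pairs to get a rectangular array of cells, with edges
only between cells that share a $2\times2$ block. Each spin has at most one
edge leaving its cell. In the polynomial representation \cite{KLT}, the
tensor of a cell multiplies a polynomial in the outgoing variables by the
product of the internal singlets, so it is injective. The fixed point is a
product of singlets between cells, and the $A_v$ commute with $SU(2)$.

Let $\Lambda_N$ be the hexagonal patch of radius $N$. Theorem 1.1 of Jackson,
Nachtergaele and Young \cite{JNY} states that, for $K>25$, $N>K+52$ and $O$
supported in $\Lambda_{K-1}$, the expectation of $O$ in any ground state on
$\Lambda_N$ is within $2Fe^F\|O\|$ of its infinite-volume value. Here
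$F=1.8(2K+1)e^{-0.0172(N-K)}$. Up to a bounded change of radius, these
patches are the balls of a hexagonal norm with both reflection symmetries, so
(\ref{eq:ltqo}) holds. Theorem 2 then connects the blocked parent Hamiltonian
of the AKLT state to that of a product of singlets, by an $SU(2)$-invariant,
locally gapped path.

The results have three limitations. The path of a translation-invariant state
has period $L_0$, so we do not classify phases protected by lattice
symmetries. The proof is two-dimensional, because (\ref{eq:rec}) uses that a
cut has just two ends. Finally, Theorem 1 needs a gap on patches, although
its proof uses only rectangles with part of one adjacent row or column
attached. We have not shown that a gap of $H_\Lambda$ alone suffices for
injective PEPS. For nontrivial $G$ one should not expect it to, since string
tension can drive a deformed toric code out of its topological phase
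\cite{CC}.

\paragraph{Note on related work.}
The closest result is that of Schuch, P\'erez-Garc\'ia and Cirac \cite{SPC},
who proposed to classify PEPS by their isometric forms and justified this in
a neighborhood of those forms. Cirac, Michalakis, P\'erez-Garc\'ia and Schuch
\cite{CMPS} showed that LTQO persists along a given locally gapped path,
whereas Theorem 2 produces the path. Kastoryano, Lucia and P\'erez-Garc\'ia
\cite{KLP} derived a gap from approximate factorization of boundary states.
For free fermions, Dubail and Read \cite{DR} showed that chiral tensor network
states have no gapped finite-range parent Hamiltonian. Theorem 1 excludes
every nontrivial phase for injective PEPS of spins, under the local gap
hypothesis.

Several ideas in the proofs have earlier sources. The splitting step
(\ref{eq:split}) follows Ref.~\cite{KL}, and Lemma 1 is a variant of known
finite-size criteria \cite{Knabe,Anshu}. The principle that a one-dimensional
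boundary cannot spoil mixing in a planar bulk is due, for classical spins, to
Martinelli, Olivieri and Schonmann \cite{MOS}. The passage from additive to
multiplicative mixing estimates has a classical precedent in
Ref.~\cite{Alexander}, and the passage from uniform gaps to mixing has one in
Ref.~\cite{SZ}.

\begin{thebibliography}{99}

\bibitem{FGBS} S.~T. Flammia, D.~Gross, S.~D. Bartlett, and R.~Somma,
\emph{Heralded polynomial-time quantum state tomography}, arXiv:1002.3839.

\bibitem{FNW} M.~Fannes, B.~Nachtergaele, and R.~F. Werner, Commun. Math.
Phys. \textbf{144}, 443 (1992).

\bibitem{CGW} X.~Chen, Z.-C. Gu, and X.-G. Wen, Phys. Rev. B \textbf{83},
035107 (2011).

\bibitem{SPC} N.~Schuch, D.~P\'erez-Garc\'ia, and J.~I. Cirac, Phys. Rev. B
\textbf{84}, 165139 (2011), arXiv:1010.3732.

\bibitem{VWPC} F.~Verstraete, M.~M. Wolf, D.~P\'erez-Garc\'ia, and J.~I.
Cirac, Phys. Rev. Lett. \textbf{96}, 220601 (2006).

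\bibitem{Buerschaper} O.~Buerschaper, \emph{Twisted injectivity in PEPS and
the classification of quantum phases}, arXiv:1307.7763.

\bibitem{GMC} Y.~Ge, A.~Moln\'ar, and J.~I. Cirac, Phys. Rev. Lett.
\textbf{116}, 080503 (2016), arXiv:1508.00570.

\bibitem{HWM} D.~Harley, F.~Witteveen, and D.~Malz, \emph{Computational
complexity of injective projected entangled pair states}, arXiv:2509.19963.

\bibitem{BSCT} D.~Baruah, G.~Styliaris, J.~I. Cirac, and R.~Trivedi,
\emph{Dissipative preparation of injective tensor network states},
arXiv:2605.25089.

\bibitem{SCP} N.~Schuch, J.~I. Cirac, and D.~P\'erez-Garc\'ia, Ann. Phys.
\textbf{325}, 2153 (2010).

\bibitem{BMNS} S.~Bachmann, S.~Michalakis, B.~Nachtergaele, and R.~Sims,
Commun. Math. Phys. \textbf{309}, 835 (2012).

\bibitem{MZ} S.~Michalakis and J.~P. Zwolak, Commun. Math. Phys.
\textbf{322}, 277 (2013).

\bibitem{CMPS} J.~I. Cirac, S.~Michalakis, D.~P\'erez-Garc\'ia, and
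N.~Schuch, \emph{Robustness in projected entangled pair states},
arXiv:1306.4003.

\bibitem{AALV} D.~Aharonov, I.~Arad, U.~Vazirani, and Z.~Landau, New J. Phys.
\textbf{13}, 113043 (2011).

\bibitem{GH} D.~Gosset and Y.~Huang, Phys. Rev. Lett. \textbf{116}, 097202
(2016).

\bibitem{AAV} A.~Anshu, I.~Arad, and T.~Vidick, Phys. Rev. B \textbf{93},
205142 (2016).

\bibitem{KL} M.~J. Kastoryano and A.~Lucia, J. Stat. Mech. (2018) 033105.

\bibitem{KLP} M.~J. Kastoryano, A.~Lucia, and D.~P\'erez-Garc\'ia,
\emph{Locality at the boundary implies gap in the bulk for 2D PEPS},
arXiv:1709.07691.

\bibitem{KLT} T.~Kennedy, E.~H. Lieb, and H.~Tasaki, J. Stat. Phys.
\textbf{53}, 383 (1988).

\bibitem{JNY} T.~Jackson, B.~Nachtergaele, and A.~Young, \emph{Local
topological quantum order and spectral gap stability for the AKLT models on
the hexagonal and Lieb lattices}, arXiv:2605.12184.

\bibitem{CC} C.~Castelnovo and C.~Chamon, Phys. Rev. B \textbf{77}, 054433
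(2008).

\bibitem{DR} J.~Dubail and N.~Read, Phys. Rev. B \textbf{92}, 205307 (2015).

\bibitem{Knabe} S.~Knabe, J. Stat. Phys. \textbf{52}, 627 (1988).

\bibitem{Anshu} A.~Anshu, Phys. Rev. B \textbf{101}, 165104 (2020).

\bibitem{MOS} F.~Martinelli, E.~Olivieri, and R.~H. Schonmann, Commun. Math.
Phys. \textbf{165}, 33 (1994).

\bibitem{Alexander} K.~S. Alexander, Probab. Theory Relat. Fields
\textbf{110}, 441 (1998).

\bibitem{SZ} D.~W. Stroock and B.~Zegarli\'nski, Commun. Math. Phys.
\textbf{144}, 303 (1992).

\end{thebibliography}

\end{document}
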